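\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{How Many Genomes is Enough?\\ Linkage Breaks the Exponential Barrier\\ for Inferring Population Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Koehler, Moitra, Mossel and Ramnarayan proved that learning the sizes of $k$ ancestral subpopulations from independent pairwise coalescence times takes a number of loci exponential in $k$. They argued that more realistic data would only make the problem harder. We show that linkage between loci can make it far easier. For a large population formed by the recent admixture of $k$ unsampled sources, we give an efficient algorithm that learns all $k$ sizes from $O(k\log k)$ genomes of \emph{polynomial} length. It uses only DNA sequences and is analyzed under the full coalescent with recombination. When the sources are related by a tree of logarithmic depth, it learns the tree with all of its times and sizes. Under the sequentially Markov coalescent with exact coalescence times, we prove that order $k\log k$ genomes is the \emph{threshold}: above it polynomially many loci suffice, and below it $\exp(k^{\Omega(1)})$ are needed. The main ingredient is a general reduction from admixed genomes to labeled samples of the sources.
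\end{abstract}

\section{Introduction}

\subsection{Background: exponential barriers to inferring population structure}

Many ancestral populations survive only as fragments in the genomes of their mixed descendants. Coalescent-based methods \cite{LD,SD,TKS,CSD} try to read population histories from present-day genomes, and it is natural to ask how many ancestral groups any method could resolve.

Kim, Koehler, Moitra, Mossel and Ramnarayan \cite{KKMMR} gave a pessimistic answer. When two lineages are distributed among $k$ subpopulations, their coalescence time is a mixture of $k$ exponentials. Learning rates separated by $\Delta$ from independent draws takes roughly $\Delta^{-4k}$ samples. The authors concluded that seven or eight subpopulations already demand more data than one can expect to have, unless the hard histories can be excluded on biological grounds.

Their data are idealized in two ways: coalescence times are exact, and loci are independent. Both assumptions are presented as favors to the learner. The first certainly is. We show that the second is not.

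\subsection{Our setting: many genomes and linked loci}

An admixed genome is a mosaic of \emph{tracts}, each inherited from one source. A single tract is much too short to tell apart two sources whose sizes differ by a fraction $1/k$. With many genomes, however, tracts from the same source overlap, like reads in shotgun sequencing. If they cover the chromosome, we can hope to follow each source from one end to the other. There is then no longer a mixture to deconvolve. This leads to our question: \emph{How many genomes does it take before a history with $k$ subpopulations can be learned from a polynomial amount of sequence?}

\subsection{Modeling Assumptions}

We assume that (1) genomes are haploid and free of errors, with known ancestral alleles, (2) the mutation rate, recombination rate and time of admixture are known, (3) the admixed population is large enough that no coalescence has occurred in it, as in the standard model of ancestry tracts \cite{PN,Gravel}, and (4) the sources have comparable sizes and contributions. We have no samples from the sources, and we assume no gap between their sizes.

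\subsubsection{The Admixed Coalescent with Recombination}

There are $n\ge2$ genomes, each with loci $1,\dots,L$. Consecutive loci are separated by a \emph{gap}. An \emph{atom} is one locus of one genome, and a \emph{lineage} is a set of atoms. Time runs into the past, and at time $0$ each genome is one lineage. At every gap between its leftmost and rightmost loci, a lineage recombines at rate $1$, separating into the atoms on either side. Mutations hit each locus of each lineage at rate $\theta$, under the infinite-sites model. The history has three periods.
\begin{enumerate}
\item During $[0,t]$, where $0<t\le1$, nothing coalesces. Each gap of each genome thus becomes a \emph{breakpoint} independently with probability $1-e^{-t}$. The resulting intervals are the tracts. At time $t$ each tract independently enters source $i\in[k]$ with probability $w_i\in[\frac1{2k},\frac2k]$.
\item During $[t,t+\tau]$ the $k\ge 2$ sources are isolated. Source $i$ has coalescence rate $\lambda_i\in[1,2]$, the reciprocal of its size.
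\item From time $t+\tau$ on there is an arbitrary finite sequence of merges, splits and size changes, possibly simultaneous, with all rates in $[1,2]$. At a split, lineages choose their populations independently. We are given a bound $D\ge1$ on the \emph{depth}: only one population remains after time $D$, and splits occur at no more than $D$ different times.
\end{enumerate}
Each \emph{eligible} pair of lineages in a population coalesces at that population's rate. In \emph{Hudson's model} \cite{Hudson}, the full coalescent with recombination, all pairs are eligible. In the sequentially Markov coalescent \emph{SMC} \cite{MC}, the two lineages must contain atoms at the same locus. In \emph{SMC$'$} \cite{MW}, adjacent loci also suffice. The entire history of the lineages, without population labels, is the \emph{ancestral recombination graph}. Its restriction to one locus is a \emph{local tree}.

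We use the following \emph{consistency} property, which is immediate from the rates. In Hudson's model, the restriction to any set of atoms evolves by the same rules, even given the past of the whole process. In SMC and SMC$'$ this holds for sets of atoms at a single locus.

Throughout, $\theta,\tau>0$ are fixed and known, and $c,C,C_0,C_1$ are positive constants depending only on them. The values of $c$ and $C$ may change from line to line. For two genomes and one locus, the coalescence time $T$ satisfies
\[
\Pr(T>t+u)=1-\sum_iw_i^2+\sum_iw_i^2e^{-\lambda_iu}\qquad(0\le u\le\tau),
\]
which is the mixture studied in \cite{KKMMR}.

\subsection{Our Results}

For this summary, take the target accuracy to be $1/k$, let $D=O(\log k)$, and let $t$ be a small multiple of $\log^{-5}k$. Tracts then have only polylogarithmic length.
\begin{itemize}
\item With $O(k\log k)$ admixed genomes, we can estimate mutation statistics as though we held labeled, unadmixed samples from all $k$ sources. (Section~\ref{sec:reduction}, with details in Appendices~\ref{app:assembly} and~\ref{app:unmix}.)
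\item \emph{(Main Result)} In Hudson's model, the sequences of $O(k\log k)$ genomes at $k^{3+o(1)}$ loci determine all source sizes and admixture proportions in polynomial time, whatever the older history. If the history is a tree, $k^{O(1)}$ loci determine all of it. (Section~\ref{sec:main}, with details in Appendix~\ref{app:recon}.)
\item In SMC and SMC$'$, if there are at most $\frac1{20}k\log k$ genomes, every algorithm needs $\exp(k^{\Omega(1)})$ loci, even given the ancestral recombination graph. For a bounded number of genomes the bound is $\exp(k^{1-o(1)})$. (Section~\ref{sec:lower}, with details in Appendix~\ref{app:lower}.)
\item In those same models, $O(k\log k)$ genomes and $k^{3+o(1)}$ loci suffice given exact coalescence times. The threshold is therefore tight up to a constant factor. (Section~\ref{sec:tight}, with details in Appendix~\ref{app:trees}.)
\end{itemize}

\noindent\textbf{Discussion of Results:}
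With $O(k\log k)$ genomes, independent loci must number $\exp(k^{1/2-o(1)})$ even if their trees are known exactly (Remark~\ref{rmk:indep}). Polynomially many linked loci suffice with no trees at all. So lower bounds for independent loci do not transfer to recombining genomes, and the obstacle found in \cite{KKMMR} can be overcome by sampling more individuals. For small samples, our lower bound shows that it survives linkage.

The results are asymptotic, and we have not optimized constants or logarithms. Our algorithms need the admixture to be recent, although the history they recover may be ancient. The sequence algorithm is proved for Hudson's model, while the lower bound is proved for its Markov approximations. Whether the lower bound holds for sequences in Hudson's model remains open.

\subsection{Related works}

The closest work is \cite{KKMMR}. To our knowledge, its algorithm, which uses exponentially many loci, was the best rigorous guarantee for the sizes of $k$ unsampled subpopulations. Limits on inferring the size history of one population appear in \cite{KMRR,TS,JP}. Johndrow and Palacios \cite{JP} found that for two genomes from one population, linked loci are worth about as much as independent ones, and asked about the effect of more individuals. Terhorst \cite{Terhorst} showed that dependence in the pairwise SMC decays as the inverse of distance. Lemma~\ref{lem:cov} is a covariance bound of this familiar type.

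On the empirical side, Cousins, Scally and Durbin \cite{CSD} use linkage to detect two ancestral populations. Sankararaman et al.\ \cite{LAMP} infer local ancestry by clustering in overlapping windows. Browning et al.\ \cite{Browning} estimate source sizes from local ancestry and shared segments, using reference panels. These works do not bound the data required as $k$ grows.

Several of our tools have precedents. The coverage threshold is analogous to the one in shotgun sequencing \cite{LW,MBT}. Adding noise in order to cancel it is the idea behind simulation-extrapolation \cite{CS} and quasi-probability error cancellation \cite{TBG}, and the product structure of single-crossover recombination is well known \cite{BB}. Lemma~\ref{lem:diff} rests on the classical formula for the frequency spectrum of a general coalescent tree \cite{GT}. Our use of two samples from each side of a divergence follows the method of \cite{SMJ}. The lower bound combines Chebyshev polynomials, which also appear in \cite{KKMMR}, with the idea of a strong uniform time \cite{AD}.

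\section{Theoretical Discussion}

\subsection{A reduction from admixed genomes to labeled samples}\label{sec:reduction}

The reduction has an integer parameter $M$, the coverage per source. We assume
\begin{equation}\label{eq:par}
M\ge C_1\log(kL),\qquad \ell=\lceil M/(\theta\tau)\rceil,\qquad B=C_0M^4\le L,\qquad t\le\frac{1}{10^4MB}.
\end{equation}
Cut the chromosome into $R=\lfloor (L-1)/(B-1)\rfloor$ \emph{blocks} $I_1,\dots,I_R$ of $B$ loci, with consecutive blocks sharing one locus. Set aside $kM$ of the admixed genomes as the \emph{panel}. A genome is \emph{intact} on a block if it has no breakpoint there, and \emph{broken} otherwise. Let $U_{s,i}$ be the set of panel genomes that are intact on $I_s$ with source $i$.

Two genomes \emph{match} on a block if their sequences are identical at some $\ell$ consecutive loci of it. The first stage uses matches to assemble the sources.
\begin{enumerate}
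\item On each block, let $N(a)$ be the set of panel genomes matching the panel genome $a$, including $a$. Call $a$ \emph{typical} if $|N(a)\triangle N(b)|\le M/100$ for at least $M/3$ genomes $b\in N(a)$.
\item Put typical genomes $a,b$ in the same group if $|N(a)\triangle N(b)|\le M/25$. Keep the set $N(a)$ of the first genome in each group.
\item Give two sets from consecutive blocks the same label if they share at least $M/4$ genomes.
\end{enumerate}

\begin{theorem}\label{thm:assembly}
Assume \eqref{eq:par}. In all three models, with probability $1-e^{-cM}$ this procedure outputs $k$ sets $S_{s,1},\dots,S_{s,k}$ for each block such that, after one relabeling of the sources, $|S_{s,i}\triangle U_{s,i}|\le M/50$ for all $s$ and $i$.
\end{theorem}

It is tempting to treat $S_{s,i}$ as a sample from source $i$. But its members may contain short foreign tracts, and the resulting bias can be far larger than $1/k$. The second stage cancels this bias by adding \emph{more} breakpoints, with negative weights. Independently on each block $I_s$, do the following.
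\begin{enumerate}
\setcounter{enumi}{3}
\item Build $kM$ \emph{spliced} genomes. For each, cut every gap of $I_s$ independently with probability $(e^t-1)/(2e^t-1)$. Copy each piece from a new \emph{donor} genome outside the panel. A spliced genome $a$ has weight $\omega(a)=(2e^t-1)^{B-1}(-1)^{\#\text{cuts}}$.
\item Set $g_i(a)=1$ if $a$ matches at least $M/4$ members of $S_{s,i}$, and $g_i(a)=0$ otherwise.
\item Given sources $i_1,\dots,i_j$ and a function $F$ of $j$ sequences at the first locus of $I_s$, compute
\begin{equation}\label{eq:Y}
Y_s=\frac{k^j}{kM(kM-1)\cdots(kM-j+1)}\sum_{a_1,\dots,a_j}F(a_1,\dots,a_j)\prod_{l=1}^j\omega(a_l)\,g_{i_l}(a_l),
\end{equation}
where the sum is over distinct spliced genomes. Finally, average $Y_s$ over the blocks.
\end{enumerate}

A \emph{pure sample} from source $i$ is a genome consisting of one tract with that source. A \emph{site statistic} of $j$ genomes is a sum over the mutations segregating among them at one locus, where each mutation contributes a number in $[-1,1]$ determined by its set of carriers.

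\begin{theorem}\label{thm:unmix}
Consider Hudson's model with \eqref{eq:par} and $n\ge3kM$. Fix $m\ge k$ site statistics, each of at most $j\le M$ pure samples from prescribed sources, and let $\eta\in(0,1)$. If
\[
L\ge \frac{m\,C^jM^CD^3}{t\eta^2},
\]
then with probability $0.9$ the sequences yield estimates of all $m$ expectations, and of every $kw_i$, with error at most $\eta$, up to one relabeling of the sources. The running time is polynomial in the input size, $m$ and $M^j$.
\end{theorem}

\subsection{Recovering population histories from sequences}\label{sec:main}

In a \emph{tree history}, the sources are the leaves of a rooted binary tree of merges. Each population has a constant rate, and each one other than the root lasts for time at least $\tau$. For an accuracy $\eps\in(0,1)$, put
\[
\Lambda=\log\frac{kD}{t\eps}.
\]

\begin{theorem}[Main Result]\label{thm:main}
In Hudson's model there is a polynomial-time algorithm that takes the sequences as input and, with probability $0.9$, achieves the following up to one relabeling of the sources.
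\begin{enumerate}
\item For any history, if $t\le c\Lambda^{-5}$, $n\ge Ck\Lambda$ and $L\ge kD^3e^{C\sqrt\Lambda}/(t\eps^2)$, it finds every $\lambda_i$ to within $\eps$ and every $w_i$ to within $\eps/k$.
\item For a tree history, if $t\le c(\Lambda+D)^{-5}$, $n\ge Ck(\Lambda+D)$ and $L\ge k^4e^{CD}\Lambda^C/(t\eps^2)$, it finds the tree exactly, and every merge time and coalescence rate to within $\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part 1 the older history is unknown and is never estimated. We use a finite difference of the frequency spectrum to which old mutations contribute almost nothing in expectation.
\end{remark}

\subsection{Information-theoretic lower bounds for linked loci}\label{sec:lower}

With too few genomes, there are many loci at which two given sources are both absent from the sample. Their identities can be exchanged at such a locus without leaving a trace. We show that these exchanges restore the hardness of the mixture problem.

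\begin{theorem}\label{thm:lower}
Consider SMC or SMC$'$ with $k\ge4$, and histories in which $w_i=1/k$ and all sources merge at time $t+\tau$ into a population of rate $1$. Suppose an algorithm sees the ancestral recombination graph and the sequences. If, for every such history, it finds the sorted rates to within $\eps$ with probability $2/3$, then
\begin{align}
L&\ge c\exp\Big(c\min\Big\{k,\ \Big(\frac{t}{\eps\log n}\Big)^{1/5}e^{-n/k}\Big\}\Big),\label{eq:lb1}\\
L&\ge c\exp\Big(c\min\Big\{\frac kn,\ \frac{t}{\eps n^2\log n}\Big\}\Big).\label{eq:lb2}
\end{align}
\end{theorem}

For fixed $n$ and $t$ and $\eps=1/k$, the bound \eqref{eq:lb2} is $e^{\Omega(k)}$. This covers one diploid genome under the Markov approximation, the setting of Li and Durbin \cite{LD}.

\begin{remark}\label{rmk:indep}
If the $L$ local trees are instead drawn independently, the same proof gives $L\ge\exp(\Omega(\sqrt k/\log k))$ for $\eps=1/k$ and $n=O(k\log k)$. See the end of Appendix~\ref{app:lower}.
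\end{remark}

\subsection{A matching upper bound: exact coalescence times}\label{sec:tight}

Knowing all pairwise coalescence times at a locus is the same as knowing its local tree. With such data, splicing is unnecessary and the algorithm works in all three models.

\begin{theorem}\label{thm:trees}
In any of the three models, suppose $t\le c\Lambda^{-5}$, $n\ge Ck\Lambda$ and $L\ge kD\Lambda^C/\eps^2$. Given the local trees, a polynomial-time algorithm finds the sorted rates to within $\eps$ with probability $0.9$.
\end{theorem}

Substituting in Theorems~\ref{thm:lower} and~\ref{thm:trees} gives the threshold.

\begin{corollary}
Let $\eps=1/k$, $1+\tau\le D\le k$ and $k^{-1/2}\le t\le c\log^{-5}k$. In SMC or SMC$'$ with exact coalescence times, $k^{O(1)}$ loci suffice if $n\ge Ck\log k$, and $\exp(k^{1/20-o(1)})$ loci are necessary if $n\le\frac1{20}k\log k$.
\end{corollary}

\appendix

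\section{Assembling the Sources}\label{app:assembly}

In Appendices~\ref{app:assembly}, \ref{app:unmix} and~\ref{app:trees} we assume \eqref{eq:par}. A probability is \emph{negligible} if it is at most $e^{-cM}$, with $c$ independent of $C_1$. We choose $C_1$ last and large. Then $M$ exceeds any given constant, a sum of $(kLM)^{O(1)}$ negligible probabilities is negligible, and a negligible probability is at most $1/(100L)$. A genome \emph{visits} source $i$ on a block if one of its atoms there has source $i$.

\subsection{Matches reveal common sources}

\begin{lemma}\label{lem:match}
Condition on any choice of tracts and sources, and fix a block and two genomes $a,b$. In all three models:
\begin{enumerate}
\item If $a$ and $b$ visit no common source, they match with negligible probability.
\item If they are intact with the same source, they fail to match with negligible probability.
\end{enumerate}
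\end{lemma}

\begin{proof}
In the first case $a$ and $b$ do not coalesce before time $t+\tau$ at any locus of the block. Given the graph, they agree at different loci independently, each with probability at most $e^{-2\theta\tau}$. So they match with probability at most $Be^{-2M}$.

In the second case, place $K=\lfloor B/(2\ell)\rfloor$ windows of $\ell$ consecutive loci in the block, leaving $\ell$ loci between neighbors. A window \emph{dies} when its copy in $a$ or in $b$ is first hit by a mutation or divided by a recombination. Until then each copy lies on a single lineage. A \emph{success} is a coalescence of the two lineages of a living window, and it forces a match. Before the first success, windows die one at a time, each at rate at most $\gamma=2(1+\theta)\ell$.

Put $z=\sqrt{\ell K}$ and $u_0=1/(24\gamma)$. Since $\gamma=\Theta(M)$ and $z=\Theta(\sqrt{C_0}M^2)$, for $C_0$ and then $C_1$ large we have
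\[
8\gamma\le z\le K/4,\qquad zu_0\ge40eM,\qquad t\le u_0\le\tau.
\]
Let $K_u$ be the number of living windows at time $u$, and let $Z$ be the number of distinct lineages that carry their copies in $a$. During $[t,t+\tau]$, before a success, the following hold.
\begin{itemize}
\item Successes occur at rate at least $Z/2$. Indeed, the living windows give at least $Z/2$ distinct unordered pairs of lineages, and each pair shares a locus.
\item $Z$ increases at rate at least $\ell(K_u-Z)$. A lineage that carries $h$ of these copies spans at least $\ell(h-1)$ gaps lying between them and inside no window.
\item $Z$ decreases only by one at a time, and at rate at most $Z^2+\gamma Z$. Either two of the $Z$ lineages coalesce, or one of them loses its only living window.
\end{itemize}
Let $\varphi=4+e^{-Z/z}$ before the first success and $\varphi=0$ afterwards. Before a success, its drift is at most
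\[
-2Z+\frac2ze^{-Z/z}(Z^2+\gamma Z)-\frac{\ell(K_u-Z)}{2z}e^{-Z/z}
\ \le\ -Z-\frac{\ell(K_u-Z)}{2z}e^{-Z/z},
\]
because $2/e+1/4<1$. Suppose $K_u\ge K/2$. If $Z\le z$, the last term is at most $-z/(8e)$. If $Z>z$, the first is at most $-z$. In both cases the drift is at most $-z\varphi/(40e)$.

So $e^{z(u-t)/(40e)}\varphi\,\mathbf 1\{K_u\ge K/2\}$ is a supermartingale. The probability that no success has occurred by time $t+u_0$ while $K_{t+u_0}\ge K/2$ is therefore at most $\frac54e^{-M}$. Finally, the number of deaths before both the first success and time $t+u_0\le2u_0$ is dominated by a Poisson variable of mean $K/12$. It exceeds $K/2$ with negligible probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assembly}}

Except with negligible probability, the following hold for all $s$ and $i$.
\begin{itemize}
\item[(T1)] $|U_{s,i}|\ge M/3$, and $|U_{s,i}\cap U_{s+1,i}|\ge M/3$ if $s<R$.
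\item[(T2)] On $I_s$, every panel genome visits at most $M$ sources and shares a source with at most $M/100$ broken panel genomes, itself included.
\end{itemize}
The counts in (T1) are binomial with mean at least $e^{-2tB}M/2\ge0.49M$. For (T2), the number $X$ of breakpoints of a genome in $I_s$ is binomial with mean at most $tB$, so $\Pr(X\ge M)\le(tB)^M$. A genome is broken and visits a given source with probability at most $\frac2k\E[(1+X)\mathbf 1\{X\ge1\}]\le4tB/k$. The number of other panel genomes that are broken and visit one of $M$ given sources is thus binomial with mean at most $4M^2tB\le M/2500$. Chernoff bounds give both claims.

Assume also that neither exception in Lemma~\ref{lem:match} occurs for any pair in the panel and any block. Let $V_{s,i}$ be the set of broken panel genomes that visit $i$ on $I_s$. Applying (T2) to a member of $U_{s,i}$ gives $|V_{s,i}|\le M/100$. For $a\in U_{s,i}$ we have
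\[
U_{s,i}\subseteq N(a)\subseteq U_{s,i}\cup V_{s,i},
\]
so $a$ is typical. Conversely, let $a$ be typical. By (T2), one of the $M/3$ genomes $b$ in the definition is intact, say $b\in U_{s,i}$. Then $|N(a)\triangle U_{s,i}|\le M/50$.

The neighborhoods of two typical genomes therefore differ in at most $M/25$ elements if they correspond to the same source, and in at least $2M/3-M/25$ elements otherwise. Step 2 returns exactly one set per source. Since consecutive blocks share a locus, $U_{s,i}$ and $U_{s+1,i'}$ are disjoint for $i\ne i'$. So $|S_{s,i}\cap S_{s+1,i'}|$ is at most $M/25$ if $i\ne i'$, and at least $M/3-M/25>M/4$ if $i=i'$. Step 3 labels the sets consistently. \qed

\section{Analysis of the Splicing Estimator}\label{app:unmix}

\subsection{Decorrelation along the chromosome}

\begin{lemma}\label{lem:cov}
Condition on the tracts and sources. Let $A,A'$ be sets of at most $Q$ atoms each, with $A$ to the left of $A'$ and $d\ge1$ gaps between them. Let $f,f'$ take values in $[-1,1]$ and be functions of the local trees spanned by $A$ and by $A'$, respectively, and of the mutations on those trees. In Hudson's model,
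\[
|\Cov(f,f')|\le CQ^4D/d.
\]
The same holds in SMC and SMC$'$ if each of $A,A'$ lies at a single locus.
\end{lemma}

\begin{proof}
Mutations at different loci are independent given the graph, so we may average them out. Let $f_u,f_u'$ be the conditional expectations of $f,f'$ given the process up to time $u\ge t$. These are bounded martingales of locally finite variation. By consistency, $f_u$ depends only on the restriction to $A$, and jumps only when that restriction makes a random transition. It is constant after the time $T$ at which all the trees of $A$ are complete, and $\E T\le D+2Q$. Hence
\[
\Cov(f,f')=\E\sum_{t<u\le T}\Delta f_u\,\Delta f'_u,
\]
and each term is at most $4$ in absolute value.

Call a lineage a \emph{bridge} if it meets both $A$ and $A'$, and let $Z_u\le Q$ count the bridges. A recombination cannot change both restrictions. A coalescence changes both only if it joins two bridges, which happens at rate at most $QZ_u$. At a split with no bridge present, the two jumps are conditionally independent with mean zero. Therefore
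\[
|\Cov(f,f')|\le4Q\,\E\int_t^TZ_u\,du+4\sum_{\text{split times }u}\E Z_{u-}.
\]
The number of bridges increases at rate at most $2Q^2$, and recombination destroys each bridge at rate at least $d$. By optional stopping, $d\,\E\int_t^TZ_u\,du\le Q+2Q^2\,\E T$. Also $\E Z_u\le Qe^{-d(u-t)}+2Q^2/d$, which is at most $CQ^2/d$ for $u\ge t+\tau$. There are at most $D$ split times, so the claim follows.
\end{proof}

\subsection{Cancelling the breakpoints}

For the rest of this appendix we work in Hudson's model. By consistency we may suppose, for the analysis, that there are as many donors as step 4 could ever need.

\begin{lemma}\label{lem:cancel}
Fix a block. Let $G$ be a bounded function of the tracts, sources and sequences of the panel on this block, and of the sources and sequences of $j$ further genomes on it. If $a_1,\dots,a_j$ are distinct spliced genomes and $a_1^*,\dots,a_j^*$ are pure samples whose sources are drawn independently from $w$, then
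\[
\E\Big[G(a_1,\dots,a_j)\prod_l\omega(a_l)\Big]=\E\,G(a_1^*,\dots,a_j^*).
\]
\end{lemma}

\begin{proof}
Call a gap of a spliced genome \emph{open} if it is cut, or if it is a breakpoint of the donor used there. The intervals between open gaps belong to different tracts, so they have independent sources and lie on different lineages at time $t$. By consistency, the conditional expectation of $G$ given the cuts and the open gaps depends only on the open gaps.

It remains to compute the law of the open gaps, weighted by $\prod_l\omega(a_l)$. This signed measure is a product over the gaps of the $j$ genomes. A gap is uncut with weight $e^t$ and cut with weight $1-e^t$. So it is closed with weight $e^te^{-t}=1$, and open with weight $e^t(1-e^{-t})+(1-e^t)=0$. All the mass is on the configuration with no open gaps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unmix}}

First let $|F|\le1$, where $F$ depends only on the mutations segregating among its $j$ arguments. Put
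\[
\mu_F=\Big(\prod_{l=1}^jkw_{i_l}\Big)\,\E F(\text{pure samples from }i_1,\dots,i_j).
\]

\textbf{A local version of the estimator.} We modify the definition of $Y_s$ in two ways. We discard all matches between genomes that visit no common source on $I_s$. We then let $S_{s,i}=N(a)$ for the first typical $a$ with $|N(a)\triangle U_{s,i}|\le M/50$, and let $S_{s,i}=\emptyset$ if there is none. The proof of Lemma~\ref{lem:match}(1) also applies to spliced genomes. Together with the proof of Theorem~\ref{thm:assembly}, it shows that outside one negligible event these changes only relabel the sources. From now on $Y_s$ denotes the modified statistic. It depends only on block $I_s$, and $g_i(a)=1$ now forces $a$ to match a member of $U_{s,i}$, and hence to visit $i$.

\textbf{Mean.} By Lemma~\ref{lem:cancel}, $\E Y_s=k^j\,\E[F\prod_lg_{i_l}(a_l^*)]$. The product vanishes unless the sources are $i_1,\dots,i_j$. Given these sources, it equals $1$ except with negligible probability, by Theorem~\ref{thm:assembly}, (T1) and Lemma~\ref{lem:match}(2). Thus $|\E Y_s-\mu_F|\le2^je^{-cM}$.

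\textbf{Truncation.} Let $N_i$ count the spliced genomes that visit $i$ on $I_s$. It is binomial with mean at most $3M$, so $\E N_i^{2j}\le(3M+2j)^{2j}$. Since $|\omega|\le e^{2tB}$ and $j\le kM/2$, formula \eqref{eq:Y} gives $|Y_s|\le\prod_l(3N_{i_l}/M)$. By H\"older's inequality, $\E Y_s^2\le15^{2j}$.

Let $E_s$ be the event that, on $I_s$, at most $2kM$ donors are used, each panel or spliced genome visits at most $M$ sources, and each source is visited by at most $30M$ of these genomes. The last count has mean at most $5M$, and Chernoff bounds show that $E_s$ fails with negligible probability. Put $\tilde Y_s=Y_s\mathbf 1_{E_s}$. It involves only $3kM$ of the sampled genomes and satisfies $|\tilde Y_s|\le90^j$. By Cauchy--Schwarz, $|\E\tilde Y_s-\mu_F|\le C^je^{-cM}$.

\textbf{Variance.} Let $\mathcal T$ record all tracts, sources and cuts. Join two panel or spliced genomes if they visit a common source on $I_s$. This graph is determined by $\mathcal T$, and on $E_s$ its degrees are at most $30M^2$. A genome $a$ that could define $S_{s,i}$ is within distance $1$ of $U_{s,i}$, and whether it is typical depends only on genomes within distance $2$ of $a$. So, given $\mathcal T$, the variable $\tilde Y_s$ depends only on the genomes within distance $3$ of $\bigcup_lU_{s,i_l}$. These have at most $M^C$ atoms on $I_s$. For two blocks separated by $d\ge1$ gaps, Lemma~\ref{lem:cov} gives
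\[
|\Cov(\tilde Y_s,\tilde Y_{s'}\mid\mathcal T)|\le C^jM^CD/d.
\]
By consistency, $\E[\tilde Y_s\mid\mathcal T]$ depends only on the tracts, sources and cuts on $I_s$. Independently of these, all $3kM$ genomes have a breakpoint between the two blocks, except with probability at most $3kMe^{-td}$. When they do, the configuration on the later block is a fresh independent one. Hence
\[
|\Cov(\tilde Y_s,\tilde Y_{s'})|\le C^j\big(M^CD/d+\min\{1,kMe^{-td}\}\big).
\]
Equal or adjacent blocks have covariance at most $C^j$. Summing over pairs, and using $\log(kL)\le M$, $R\ge L/(2B)$ and the bound on the bias, we obtain
\begin{equation}\label{eq:mse}
\E\Big(\frac1R\sum_s\tilde Y_s-\mu_F\Big)^2\le\frac{C^jM^CD}{tL}.
\end{equation}

\textbf{Site statistics.} The tree of $j$ pure samples has height at most $D+H$, where $H$ is dominated by the height of Kingman's coalescent and so $\E e^{H/2}\le C$. A site statistic $X$ therefore satisfies $\Pr(|X|>jDx)\le Ce^{-cx}$. Let $F$ be $X/(jDM)$ clipped to $[-1,1]$. Then
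\[
|\E X-jDM\,\mu_F/\mu_1|\le CjDe^{-cM}\le\eta/2,
\]
where $\mu_1\ge2^{-j}$ corresponds to the constant function $1$. It suffices to estimate $\mu_F$ and $\mu_1$ to within $c\eta2^{-j}/(jDM)$. The number $kw_i$ is itself $\mu_1$ for a single sample. Chebyshev's inequality, \eqref{eq:mse} and a union bound over at most $3m$ estimates prove the accuracy claim. On $E_s$, the sum \eqref{eq:Y} ranges over at most $(30M)^j$ tuples with $\prod_l g_{i_l}(a_l)\neq0$, which gives the running time. \qed

\section{Reconstructing the History}\label{app:recon}

\subsection{Source sizes under an unknown older history}

\begin{lemma}\label{lem:diff}
Take $J\ge2$ pure samples from source $i$. Let $\xi_h$ count the mutations at one locus that are carried by exactly $h$ of them, and put $X=\sum_{h=1}^{J-1}(-1)^{h-1}\binom{J-2}{h-1}\xi_h$. Then
\[
\Big|\E X-\theta Jt-\frac{2\theta}{(J-1)\lambda_i}\Big|\le CJ2^JD\,e^{-\tau\binom J2}.
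\]
\end{lemma}

\begin{proof}
Consider mutations that occur at time $u$, and let $A$ be the number of lineages at time $\min\{u,t+\tau\}$. List these lineages in random order. Given $A$, their numbers of descendants form a uniform composition of $J$ into $A$ positive parts \cite{Kingman}, independently of what happens to the lineages afterwards. A branch at time $u$ below the root is ancestral to some number $a<A$ of them. It therefore has $h$ descendants with probability
\[
\binom{h-1}{a-1}\binom{J-h-1}{A-a-1}\Big/\binom{J-1}{A-1}.
\]
For $1\le h\le J-1$ this is a polynomial in $h$ of degree $A-2$. The alternating sum is a finite difference of order $J-2$, so it vanishes on this polynomial when $A<J$.

Thus time $u$ contributes to $\E X$ only on the event that nothing has coalesced by $\min\{u,t+\tau\}$. Put $\beta=\lambda_i\binom J2$. The times $u\le t+\tau$ contribute $\theta J\big(t+(1-e^{-\beta\tau})/\beta\big)$. Later times contribute at most $e^{-\beta\tau}2^J\theta J(D+2)$ in absolute value. Since $\theta J/\beta=2\theta/((J-1)\lambda_i)$, the lemma follows.
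\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take $J=\lceil C\sqrt\Lambda\rceil$, so that the error in Lemma~\ref{lem:diff} is at most $c\eps/J$. Apply Theorem~\ref{thm:unmix} to the $k$ statistics $X/2^J$ with $\eta=c\eps/(J2^J)$, and solve for each $\lambda_i$. This needs $L_0=kC^JM^CD^3/(t\eps^2)$ loci, and we discard the others. Since $\log(kL_0)\le C\Lambda+C\log M$, condition \eqref{eq:par} holds when $M$ is a large constant times $\Lambda$ and $t\le c\Lambda^{-5}$. Then $L_0\le kD^3e^{C\sqrt\Lambda}/(t\eps^2)$, and $M^J=e^{O(\Lambda)}$ is polynomial in $L_0$.
\end{proof}

\subsection{Tree histories}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let node $v$ have time $t_v$, which equals $t$ for a leaf, and let the population above it have rate $\lambda_v$. If $v$ has parent $u$, put $\delta_v=t_u-t_v\ge\tau$ and $\alpha_v=e^{-\lambda_v\delta_v}$.

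Start two lineages in population $v$ at time $t_v$, and let $h_v\in[\frac12,1]$ be their mean waiting time to coalesce. For three lineages, let $h'_v$ be the mean wait for the first coalescence and $3y_v$ the mean wait from the first to the second. A given pair is the first to coalesce with probability $1/3$. So $y_v$ is the mean length of the branch ancestral to exactly that pair, and
\[
y_v=(h_v-h_v')/2\in[\tfrac16,\tfrac13].
\]

Let $a,b$ be pure samples from two leaves whose most recent common ancestor is $v$, or both from $v$ if it is a leaf. Choose $a',b'$ in the same way for the sibling $v'$ of $v$. The expected numbers of mutations, divided by $\theta$, are
\begin{align}
m_v:=t_v+h_v&\qquad\text{carried by $a$ but not $b$},\label{eq:p2}\\
\alpha_vy_u&\qquad\text{carried by $a,a'$ but not $b$},\label{eq:p3}\\
\alpha_v\alpha_{v'}/(6\lambda_u)&\qquad\text{carried by $a,a'$ but neither $b$ nor $b'$, if $u$ is the root}.\label{eq:p4}
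\end{align}
Indeed, the last two patterns require all the samples involved to reach $u$ without coalescing. For four lineages in the root population, the branches with two descendants have mean total length $1/\lambda_u$, shared equally among six pairs. Use Theorem~\ref{thm:unmix} to estimate these three counts for all tuples of sources, with $m=O(k^4)$, $j=4$, $\eta=\eps e^{-CD}$ and $M=C(\Lambda+D)$.

\textbf{Topology.} Since $m_v\le(1-\alpha_v)t_u+\alpha_vm_u$, we have $m_u-m_v\ge(1-e^{-\tau})/2$. So in every clade, the estimates of \eqref{eq:p2} between its leaves are all smaller than those between a leaf inside and a leaf outside. Single-linkage clustering returns the tree.

\textbf{The root.} At the root $u$ we have $h_u=1/\lambda_u$ and $h'_u=y_u=1/(3\lambda_u)$. Multiplying \eqref{eq:p3} for the two children and dividing by \eqref{eq:p4} gives $2/(3\lambda_u)$. Then $t_u=m_u-1/\lambda_u$. Since $\alpha_v\alpha_{v'}\ge e^{-4D}$, this multiplies errors by at most $e^{CD}$.

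\textbf{The recursion.} Given $t_u,h_u,h_u'$, formula \eqref{eq:p3} determines $\alpha_v$ for a child $v$, and hence $x=-\log\alpha_v\ge\tau$. From $h_v=(1-\alpha_v)/\lambda_v+\alpha_vh_u$ we obtain
\[
\lambda_v=\frac{x-1+\alpha_v}{t_u+\alpha_vh_u-m_v},\qquad t_v=t_u-\frac{x}{\lambda_v},\qquad h_v=m_v-t_v,\qquad h'_v=\frac{1-\alpha_v^3}{3\lambda_v}+\alpha_v^3h'_u.
\]
The first denominator is at least $(\tau-1+e^{-\tau})/2>0$. Also $y_u\ge1/6$, $\alpha_v\ge e^{-2\delta_v}$ and $\tau\le x\le2\delta_v$. So a step multiplies errors smaller than $e^{-C\delta_v}$ by at most $e^{C\delta_v}$. The $\delta_v$ sum to at most $D$ along any path from the root. The final errors are thus at most $\eps$ if the constant in $\eta$ is large enough.
\end{proof}

\section{Lower Bounds for Linked Loci}\label{app:lower}

\subsection{Two histories from Chebyshev nodes}

Fix an integer $2\le r\le k$ with $\kappa:=7\eps r\le1$. For $i\in[r]$ put
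\[
p_i=\frac12+\frac12\cos\frac{2\pi i+\pi/3}{r},\qquad p_i'=\frac12+\frac12\cos\frac{2\pi i+2\pi/3}{r}.
\]
Averaging a trigonometric polynomial of degree less than $r$ over $r$ equally spaced points gives its constant term. So $p$ and $p'$ have the same first $r-1$ power sums, and \emph{every symmetric polynomial of degree less than $r$ takes the same value at $p$ and $p'$}.

When the angles are folded into $[0,\pi]$, each interval $((l-1)\pi/r,l\pi/r)$ contains one angle from each family, at its two trisection points. For $l=\lceil r/2\rceil$, the $l$th largest entries of $p$ and $p'$ thus differ by at least $\sin(\pi/4)\sin(\pi/(6r))\ge1/(3r)$.

Our two histories have rates $1+\kappa p_i$ and $1+\kappa p_i'$ for $i\le r$, and rate $2$ for $i>r$. Their sorted rates differ by more than $2\eps$ in some coordinate. A successful algorithm therefore requires the two laws of the data to have total variation distance at least $1/3$.

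\subsection{Shuffling the sources along the chromosome}

Generate the tracts as usual, continuing them indefinitely past locus $L$, and give each an independent uniform \emph{slot} in $[k]$. A slot is \emph{vacant} at locus $x$ if no atom at $x$ has it. An atom at $x$ with slot $i$ will have source $\sigma_x(i)$, where $\sigma_x$ is a hidden permutation of $[r]$ that fixes all $i>r$.

List the pairs $(i,j)$ with $i<j\le r$ in order of increasing $j$. Scan the chromosome from left to right. For each pair in turn, \emph{stop} at the next locus where both of its slots are vacant. A \emph{round} consists of the loci scanned in one pass through the list, after which the list starts again. The stops and rounds depend only on the slots.

Let $\sigma_1=\pi_0$ be uniform. In round $s$, draw independent uniform $\zeta_j\in[j]$ for $j=2,\dots,r$. If $x$ is the stop for $(i,j)$ and $\zeta_j=i$, set $\sigma_{x+1}=\sigma_x\circ(i\ j)$. Otherwise set $\sigma_{x+1}=\sigma_x$. The permutation after round $s$ is
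\[
\pi_s=\pi_{s-1}\circ(\zeta_2\ 2)\circ\cdots\circ(\zeta_r\ r).
\]
This is the Fisher--Yates shuffle, which produces every permutation from exactly one choice of the $\zeta_j$. So $\pi_0,\pi_1,\dots$ are independent and uniform given the tracts and slots, and the permutations used in round $s$ are determined by $\pi_{s-1}$ and $\pi_s$.

The permutation $\sigma_{x+1}$ does not depend on the slots beyond $x$, and it agrees with $\sigma_x$ on every slot occupied at $x$. This has two consequences. Each tract has a single source, uniform and independent of the others, so the sources have the correct law. Also, \emph{two atoms at equal or adjacent loci have the same source exactly when they have the same slot}.

We now construct the graph. Order the atoms. Give each atom an independent recombination process for every gap, and let each lineage use those of its first atom. Call two atoms \emph{close} if they have the same slot and lie at the same locus, or, for SMC$'$, at equal or adjacent loci. Give each close pair an independent Poisson clock on $[t,t+\tau]$ with the rate of its source. Two lineages coalesce when the clock of the first close pair joining them rings. By the preceding paragraph, the pairs of lineages that have a clock are exactly the eligible pairs within a source. Distinct pairs use distinct clocks, so this is the correct process.

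For a close pair with slot $i\le r$ and smaller locus $x$, build the clock from a rate-$1$ process and a rate-$\kappa$ process of \emph{marks}, which we assign to locus $x$. Each mark is \emph{kept} with probability $p_{\sigma_x(i)}$, or $p'_{\sigma_x(i)}$ in the second history. A \emph{cluster} is a maximal run of consecutive rounds that all contain marks.

\begin{lemma}\label{lem:cluster}
The total variation distance between the two laws of the data is at most the probability that some cluster contains $r$ or more marks.
\end{lemma}

\begin{proof}
Condition on the tracts, slots and marks, whose law is the same in both histories. The data are then the same randomized function of the set of kept marks in both. Different clusters depend on disjoint sets of the $\pi_s$, so their kept marks are independent.

In a cluster with $d$ marks, the probability of keeping a given subset is a polynomial in $p$ of degree at most $d$. It is symmetric, because composing every $\pi_s$ on the left with a fixed permutation preserves their law and does the same to every $\sigma_x$. If $d<r$, it has the same value at $p$ and $p'$. So the conditional laws coincide whenever every cluster has fewer than $r$ marks.
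\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\nu=\max\{1,n/k\}$ and $b=\lceil\log(2n)/t\rceil$. Whatever the past of the scan, with probability at least $1/2$ all genomes have a breakpoint among the next $b$ gaps. Their slots are then independent and uniform. In both parts below, the stated bound is trivial if our choice of $r$ is less than $2$.

\textbf{Proof of \eqref{eq:lb1}.} Each stretch of $b$ loci contains a stop with conditional probability at least $\frac12(1-2/k)^n\ge q:=\frac12e^{-4\nu}$. By a Chernoff bound, a round is longer than $H=b\lceil8r^2/q\rceil$ with probability at most $e^{-r^2}$. At a given locus, more than $6r\nu$ atoms have slots in $[r]$ with probability at most $2^{-6r\nu}\le e^{-r}$.

Suppose neither exception occurs anywhere on the chromosome. A cluster with at least $r$ marks has $r$ of them in at most $r$ consecutive rounds, and hence in an interval of $rH$ loci. Given the slots, the number of marks in such an interval is Poisson with mean at most
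\[
rH\cdot2(6r\nu)^2\kappa\tau\le Cr\cdot\frac{r^5\eps\,e^{5n/k}\log n}{t}.
\]
Take $r=\lfloor c\min\{k,(t/(\eps\log n))^{1/5}e^{-n/k}\}\rfloor$ with $c$ small. Then $\kappa\le1$ and the mean is at most $r/e^2$, so the count reaches $r$ with probability at most $e^{-r}$. There are at most $L$ rounds, loci and intervals to consider. Lemma~\ref{lem:cluster} bounds the total variation distance by $3Le^{-r}$, and so $L\ge e^r/9$.

\textbf{Proof of \eqref{eq:lb2}.} Take $r=\lfloor\min\{k/(2n),1/(7\eps)\}\rfloor$ and use a simpler shuffle. End a round whenever all the slots in $[r]$ are vacant, and then draw a fresh uniform permutation. The construction and Lemma~\ref{lem:cluster} remain valid with each round as its own cluster. Each stretch of $b$ loci ends a round with conditional probability at least $\frac12(1-nr/k)\ge\frac14$.

Put $H=\lfloor1/(14e^2n^2\eps\tau)\rfloor$. A round is longer than $H$ with probability at most $(3/4)^{\lfloor H/b\rfloor}$. An interval of $H$ loci contains at most $2n^2H\kappa\tau\le r/e^2$ marks on average. The total variation distance is thus at most $L\big(e^{-r}+(3/4)^{\lfloor H/b\rfloor}\big)$, which gives \eqref{eq:lb2}. \qed

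\medskip
For the independent loci of Remark~\ref{rmk:indep}, draw new slots and a new permutation at every locus, so that each locus is its own cluster. Except with probability $e^{-r}$, its number of marks has conditional mean at most $2(6r\nu)^2\kappa\tau$. This is at most $r/e^2$ for $\eps=1/k$ and $r=\lfloor c\sqrt k/\nu\rfloor$, so $L\ge e^r/6$.

\section{Learning from Exact Coalescence Times}\label{app:trees}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Take $M$ to be a large constant times $\Lambda$ and keep $L=\lceil kDM^C/\eps^2\rceil$ loci, so that \eqref{eq:par} holds. Simulate mutations on the local trees and run steps 1--3.

Consider the tree of the panel at the first locus of $I_s$. Call a lineage during $[t,t+\tau)$ \emph{large} if it has at least $M/10$ descendants. If its source is $i$, these descendants lie in $U_{s,i}\cup V_{s,i}$. On the good event of Appendix~\ref{app:assembly}, at least $7M/100$ of them are in $S_{s,i}$, and at most $M/50$ are in any other $S_{s,i'}$. So we can read off the source of every large lineage without error.

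Fix $i$, and let $b_u$ count the large lineages in source $i$ at time $u$. Let $X_s$ count the coalescences between two such lineages, and put $W_s=\int_t^{t+\tau}\binom{b_u}2\,du$. Output
\[
\hat\lambda_i=\sum_sX_s\Big/\sum_sW_s.
\]

For the analysis, define $X_s$ and $W_s$ using the true sources, and condition on the tracts and sources. Except with negligible probability, every source holds between $M/3$ and $30M$ panel genomes at each of these loci. Then $X_s\le30M$ and $W_s\le C$. Each pair of large lineages coalesces at rate $\lambda_i$, so $\E X_s=\lambda_i\E W_s$.

Moreover $\E W_s\ge c$. Kingman's coalescent comes down from infinity \cite{Kingman}, so the source reaches two lineages within time $\tau/2$ with probability at least $c$, whatever its initial number. It keeps both for a further time $\tau/2$ with probability at least $e^{-\tau}$. Independently, the numbers of descendants of the two form a uniform composition, so both are large with probability at least $1/3$.

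By the single-locus case of Lemma~\ref{lem:cov}, the averages of $X_s$ and of $W_s$ over the $R$ blocks have variance at most $M^CD/L$. Chebyshev's inequality and a union bound over the $k$ sources show that, with probability $0.9$, every $|\hat\lambda_i-\lambda_i|$ is at most $\eps$. Sorting preserves this bound.
\end{proof}

\end{document}
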